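\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\title{The price of nesting in clustering inference for multiple groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Significance clustering based on the between-group U-statistic $B_n$ can be hierarchical, or it can search for a separate partition for each number of groups. We determine how much of the between-group score a single dendrogram can retain at all levels $2,\dots,K$, as $K\to\infty$. For the squared Euclidean distance, we construct samples on which every dendrogram has a level that retains at most a fraction $(1+o(1))\log\log K/\log K$ of the optimal $B_n$ and of the optimal explained variance. The bound is sharp, including its constant: every sample has a dendrogram that attains it for explained variance, and for $B_n$ up to an explicit finite sample correction. The price of hierarchy is therefore unbounded for the between-group sum of squares, although it is known to be bounded for the within-group sum of squares. We then consider homogeneous data with i.i.d.\ entries, an additive kernel and groups of size at least two, letting the dimension, the sample size and $K$ grow in this order. The best fraction is now $(1+o(1))\sqrt{8/\log K}$. This is also the smallest factor by which the usual critical values can be multiplied in a test that asks for significance at every level of a dendrogram.
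\end{abstract}

\section{Introduction}

A dendrogram is often preferred to a single partition because the number of groups can be chosen afterwards. This convenience has a cost, since the best partitions into different numbers of groups need not be nested. In clustering inference, the evidence for a partition is a statistic that measures the separation between its groups. It is therefore natural to ask how much of this evidence is lost by insisting on a dendrogram.

The question arises in the U-statistics approach to high dimension low sample size (HDLSS) data. Cybis et al.\ (2018) test homogeneity by maximizing the standardized statistic $B_n$ of Pinheiro et al.\ (2009) over partitions into two groups. Valk and Cybis (2020) iterate such splits to obtain the hierarchical method $uhclust$. Bello et al.\ (2021) propose $uclust3$, which searches directly for three groups. In their simulations this non-nested search outperforms $uhclust$, and they point to $K$ groups as the next step. This leaves open how large the advantage of non-nested search can become, and whether a better hierarchical method could remove it.

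For measures of dispersion \emph{within} groups the corresponding question has been studied extensively. Dasgupta and Long (2005) show that one dendrogram is within a constant factor of the optimal radius at every level. Plaxton (2006) and Lin et al.\ (2010) prove the same for the $k$-median and $k$-means costs. The best such factor is called the price of hierarchy. Arutyunova and R\"oglin (2022) determine it for radius and diameter, and Nikoleit et al.\ (2026) give a lower bound for $k$-median. These results do not control the separation \emph{between} groups. Although the two sums of squares add up to a constant, a constant-factor guarantee for one says nothing about the other when the groups explain a small part of the variance, as is typical for HDLSS data. We know of no earlier determination of the price of hierarchy for the between-group score.

We give two sharp answers. In the worst case, the price for explained variance over levels $2,\dots,K$ is $(1+o(1))\log K/\log\log K$, and the example applies to $B_n$ as well. Under homogeneity, in an iterated HDLSS limit, the price for $B_n$ is $(1+o(1))\sqrt{(\log K)/8}$. Thus the price is unbounded even for pure noise. Both lower bounds apply to every dendrogram, however it is computed.

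The paper is organized as follows. Section~\ref{sec:def} defines $B_n$ for many groups and relates it to explained variance. Section~\ref{sec:example} constructs the example, and Section~\ref{sec:guarantee} builds a dendrogram that matches it. Section~\ref{sec:null} treats homogeneous data and the resulting test. Section~\ref{sec:disc} discusses the scope of the results.

\section{Methods}

\subsection{The statistic $B_n$ along a dendrogram}\label{sec:def}

Let $X_1,\dots,X_n\in\R^L$, let $\phi$ be a symmetric kernel, and write $[n]=\{1,\dots,n\}$. For $G\subseteq[n]$ with $|G|\ge2$, let $U(G)$ be the average of $\phi(X_i,X_j)$ over pairs $i<j$ in $G$. For a partition $\cP$ of $[n]$, the statistic of Pinheiro et al.\ (2009) is
\begin{equation}\label{eq:Bn}
B_n(\cP)=U([n])-\sum_{G\in\cP}\frac{|G|}{n}\,U(G).
\end{equation}

Throughout Section 2 we take $\phi(x,y)=\|x-y\|^2$ and put $D=\max_{i,j}\phi(X_i,X_j)$. If $|G|=1$, we allow $U(G)$ to be any number in $[0,D]$, possibly depending on $\cP$. This covers the extension of Bello et al.\ (2021), in which a singleton $G_1$ in effect receives the value $\{|G_2|U(G_2)+|G_3|U(G_3)\}/(n-1)$.

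The variance explained by $\cP$ is
\[
b(\cP)=\sum_{G\in\cP}\frac{|G|}{n}\,\|\bar X_G-\bar X\|^2,
\]
where $\bar X_G$ is the mean of $G$ and $\bar X=\bar X_{[n]}$. It does not decrease when $\cP$ is refined. For every nonempty $G$ we have $|G|U(G)=2\sum_{i\in G}\|X_i-\bar X_G\|^2+U(G)$. Hence $B_n(\cP)=2b(\cP)+n^{-1}\{U([n])-\sum_GU(G)\}$, and
\begin{equation}\label{eq:compare}
|B_n(\cP)-2b(\cP)|\le|\cP|\,D/n .
\end{equation}

A \emph{dendrogram of height $K$} is a sequence $\cP_1,\dots,\cP_K$ of partitions of $[n]$ such that $\cP_k$ has $k$ groups and $\cP_{k+1}$ refines $\cP_k$. Let $b_k^*$ and $B_k^*$ be the maxima of $b$ and $B_n$ over all partitions into $k$ groups. The \emph{price of hierarchy} for $b$ is the supremum, over nonconstant samples with $n\ge K$, of
\[
\min_{\cP_1,\dots,\cP_K}\ \max_{2\le k\le K}\ \frac{b_k^*}{b(\cP_k)},
\]
where the minimum is over dendrograms. All logarithms are natural.

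The following lemma lets us pass from a set to a partition of it one split at a time. The quadratic form in it need not be positive.

\begin{lemma}\label{lem:merge}
Let $\mathsf Q$ be a quadratic form on $\R^n$ and $H(G)=\mathsf Q(\mathbf 1_G)/|G|$. For a partition $\cP$ of a set $A\subseteq[n]$, put $H(\cP)=\sum_{G\in\cP}H(G)-H(A)$. If $|\cP|=k\ge2$, there are nested partitions $\{A\}=\cP_1,\dots,\cP_k=\cP$ with $|\cP_j|=j$ and $H(\cP_j)\ge\frac{j-1}{k-1}H(\cP)$.
\end{lemma}

\begin{proof}
Summing over unordered pairs of groups gives $\sum\mathsf Q(\mathbf 1_G+\mathbf 1_{G'})=\mathsf Q(\mathbf 1_A)+(k-2)\sum_G\mathsf Q(\mathbf 1_G)$. Therefore
\[
\sum_{\{G,G'\}}(|G|+|G'|)\,\{H(G)+H(G')-H(G\cup G')\}=|A|\,H(\cP).
\]
The weights $|G|+|G'|$ add up to $(k-1)|A|$, so some merger loses at most $H(\cP)/(k-1)$. Now iterate.
\end{proof}

For three groups this already bounds the price by $\sqrt2$. Indeed, refining the best two-group partition gives a ratio of at most $b_3^*/b_2^*$, and coarsening the best three-group partition gives at most $2b_2^*/b_3^*$.

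\subsection{A sample on which every dendrogram fails}\label{sec:example}

Our example superimposes $m$ nearly independent classifications whose numbers of classes grow geometrically. A dendrogram can use almost every observation for only one of them. Competition between scales also underlies the $\log/\log\log$ bound of Kobayashi and Takazawa (2017) for cardinality-robust knapsack. There a capacity constraint is given, whereas here it has to be derived from nesting.

\begin{theorem}\label{thm:example}
There is a sequence $\varepsilon_K\to0$ with the following property. For every large $K$ there is a sample with $K\le n\le2K$ on which every dendrogram of height $K$ has a level $k$ with $b_k^*>0$, $B_k^*>0$ and
\[
\max\left\{\frac{b(\cP_k)}{b_k^*},\ \frac{B_n(\cP_k)}{B_k^*}\right\}\le(1+\varepsilon_K)\frac{\log\log K}{\log K}.
\]
This remains true if all observations are repeated the same number of times.
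\end{theorem}

\begin{proof}
\emph{The sample.} Let $m$ be large, $\beta=\lceil\log m\rceil$ and $r=m\beta^2$. Choose a prime $p$ with $m^7r^\beta\le p\le2m^7r^\beta$, and any integer $t\ge1$. Index the observations by
\[
i=(u,v,z,s)\in\mathbb Z_p\times\mathbb Z_p\times[r]^m\times[t],\qquad n=p^2r^mt.
\]
For $j\in[m]$, the \emph{$j$-label} of $i$ is $\ell_j(i)=(u+jv,z_1,\dots,z_j)$. It takes $k_j=pr^j$ values, each on $n/k_j$ observations. If $j<l$, then $u+jv$ and $u+lv$ determine $u$ and $v$. So
\begin{equation}\label{eq:cross}
\text{at most $n/(pk_l)$ observations have a given $j$-label and a given $l$-label.}
\end{equation}
With orthonormal vectors $e_{j,\ell}$, set
\[
X_i=\sum_{j=1}^m\beta^{j/2}e_{j,\ell_j(i)} .
\]

Given a partition $\cP$, let $g_j(i,\cP)$ be the proportion of the group of $i$ that has the same $j$-label as $i$. Put $a_j(\cP)=n^{-1}\sum_ig_j(i,\cP)$. The variance of the vectors $e_{j,\ell_j(i)}$ explained by $\cP$ is $a_j(\cP)-1/k_j$. Thus $a_j$ is at least $1/k_j$, it does not decrease under refinement, and
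\begin{equation}\label{eq:bsum}
b(\cP)=\sum_{j=1}^m\beta^j\{a_j(\cP)-1/k_j\}.
\end{equation}
For $i$ in a group $G$ we have $g_j(i,\cP)\le n/(k_j|G|)$, so $a_j(\cP)\le\min\{1,|\cP|/k_j\}$. The partition by $j$-labels shows that $b^*_{k_j}\ge\beta^j(1-1/p)$.

\emph{Few observations serve two labels.} Fix a dendrogram of height at least $k_m$. For $l\in[m]$, let $\cR_l$ be its partition into $k_{\min(l+\beta,m)}$ groups, and put
\[
\alpha_l=a_l(\cR_l),\qquad A_l=\{i:g_l(i,\cR_l)\ge m^{-2}\}.
\]
Then $\alpha_l\le|A_l|/n+m^{-2}$.

Let $j<l$. By nesting, each $G\in\cR_l$ lies in a single $G'\in\cR_j$. The elements of $A_l\cap G$ carry at most $m^2$ different $l$-labels, and those of $A_j\cap G'$ carry at most $m^2$ different $j$-labels. Since $|\cR_l|\le r^\beta k_l$, \eqref{eq:cross} gives
\[
|A_j\cap A_l|\le r^\beta k_l\cdot m^4\cdot\frac{n}{pk_l}\le\frac n{m^3}.
\]
By Bonferroni's inequality, $\sum_l|A_l|\le n+\binom m2n/m^3$. Hence
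\begin{equation}\label{eq:budget}
\sum_{l=1}^m\alpha_l\le1+2/m .
\end{equation}

\emph{A bad level.} The quantity $a_l(\cP_{k_j})$ is at most $1$ for $l<j-\beta$, at most $\alpha_l$ for $j-\beta\le l\le j$, and at most $r^{j-l}$ for $l>j$. By \eqref{eq:bsum},
\[
\beta^{-j}b(\cP_{k_j})\le\beta^{-\beta}+\sum_{l\le j}\beta^{l-j}\alpha_l+\frac{\beta}{r-\beta}.
\]
Summing over $j$ and using \eqref{eq:budget}, we find as $m\to\infty$ that
\[
\sum_{j=1}^m\beta^{-j}b(\cP_{k_j})\le m\beta^{-\beta}+\frac{\beta}{\beta-1}\Big(1+\frac2m\Big)+\frac{m\beta}{r-\beta}=1+o(1).
\]
Some $j$ therefore has $b(\cP_{k_j})\le(1+o(1))\beta^j/m$.

Since $D\le4\beta^m$, the error in \eqref{eq:compare} at level $k_j$ is at most $4\beta^mr^{j-m}/p\le4\beta^j/p$. Consequently $B_n(\cP_{k_j})\le(2+o(1))\beta^j/m$, while $B^*_{k_j}\ge(2-o(1))\beta^j$. Both ratios in the theorem are at most $(1+o(1))/m$, uniformly in $t$.

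Finally, $\log(p^2r^m)=(1+o(1))m\log m$. Given $K$, take the largest $m$ with $p^2r^m\le K$, and let $t=\lceil K/(p^2r^m)\rceil$. Then $k_m\le K\le n\le2K$ and $m\sim\log K/\log\log K$.
\end{proof}

Thus no hierarchical method matches non-nested search up to a constant factor at all levels.

\subsection{A dendrogram that attains the bound}\label{sec:guarantee}

For the converse we divide the observations among $m$ scales, so that each scale keeps about a fraction $1/m$ of its optimal value. Each share is concentrated on few groups, which allows consecutive scales to differ by a factor $m^{1-o(1)}$. The division is first made fractionally. The next lemma, which rounds it, is a standard argument of Lenstra et al.\ (1990), used for fair division by Bez\'akov\'a and Dani (2005).

\begin{lemma}\label{lem:round}
Let $w_j(i),z_j(i)\ge0$ for $j\in[m]$ and $i\in[n]$, with $\sum_jz_j(i)\le1$ for each $i$. There are pairwise disjoint sets $S_j\subseteq\{i:z_j(i)>0\}$, and sets $E_j\subseteq[n]\setminus S_j$ with $|E_j|\le1$, such that
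\[
\sum_{i\in S_j\cup E_j}w_j(i)\ge\sum_iz_j(i)w_j(i)\qquad\text{for every }j.
\]
\end{lemma}

\begin{proof}
Call the right side the value of $j$. Consider the bipartite graph that joins $j$ to $i$ when $z_j(i)>0$. Suppose it has a cycle through $c$ observations and $c$ scales. At each of these observations, transfer an amount of $z$ from one of its cycle edges to the other. Keeping the values of $c-1$ of the scales unchanged imposes $c-1$ homogeneous linear equations on the $c$ amounts. Take a nonzero solution, with the sign for which the remaining value does not decrease, and follow it until an edge vanishes.

Repeating this step leaves a forest. Root each nontrivial tree at a scale. Let $S_j$ consist of the children of $j$, and $E_j$ of its parent, if any.
\end{proof}

\begin{theorem}\label{thm:guarantee}
There are numbers $\theta_K=(1-o(1))\log\log K/\log K$ such that, for every large $K$, every sample of size $n\ge K$ in any dimension has a dendrogram with
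\[
b(\cP_k)\ge\theta_Kb_k^*\quad\text{and}\quad B_n(\cP_k)\ge\theta_KB_k^*-2kD/n\qquad(2\le k\le K).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:compare} it suffices to treat $b$. We may assume that the sample is nonconstant and $\bar X=0$. Put $w(i,c)=\|X_i\|^2-\|X_i-c\|^2$. Then
\begin{equation}\label{eq:centres}
n\,b(\cP)=\sum_{G\in\cP}\ \max_{c\in\R^L}\ \sum_{i\in G}w(i,c),
\end{equation}
and each maximum is nonnegative. For large $m$, set
\[
\varepsilon=1/\log m,\qquad r=\lfloor m\varepsilon^5\rfloor,\qquad q=\varepsilon/(2r),\qquad M=qm\ge\varepsilon^{-4}/2 .
\]
Take the least such $m$ with $r^m\ge K$, so that $m\sim\log K/\log\log K$.

\emph{Weights.} For $j\in[m]$, let $\cQ_j$ maximize $b$ among partitions into $\min(r^j,n)$ groups, and put $V_j=nb(\cQ_j)>0$. Let $c_j(i)$ be the mean of the group of $i$ in $\cQ_j$, and let $w_j(i)=\max\{w(i,c_j(i)),0\}$. These weights add up to at least $V_j$. Reset them to zero on each group of $\cQ_j$ that carries less than a fraction $\varepsilon r^{-j}$ of their total. The new total $W_j$ is at least $(1-\varepsilon)V_j$, and each surviving group weighs at least $\varepsilon r^{-j}W_j$.

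\emph{A fractional division.} For each $j$, divide a circle of length $W_j$ into arcs of lengths $w_j(i)$, placing members of the same group consecutively. Independently for each $j$, choose a uniformly rotated arc of length $qW_j$. Let $y_j(i)$ be the proportion of the arc of $i$ that it covers, with $y_j(i)=0$ if $w_j(i)=0$. Then
\[
\E y_j(i)\le q,\qquad\sum_iy_j(i)w_j(i)=qW_j .
\]
The support of $y_j$ meets at most $\lfloor qr^j/\varepsilon\rfloor+2=\lfloor r^{j-1}/2\rfloor+2$ groups of $\cQ_j$.

Call $i$ \emph{crowded for $j$} if $\sum_{l\ne j}y_l(i)>(1+\varepsilon)M$. This event is independent of $y_j$. By Chernoff's bound its probability is at most $e^{-\varepsilon^2M/3}\le e^{-(\log m)^2/6}$. For large $m$ we have $m\varepsilon^{-1}e^{-(\log m)^2/6}<1$. By Markov's inequality and a union bound, we can thus fix the arcs so that, for every $j$, the observations crowded for $j$ contribute at most $\varepsilon qW_j$ to $\sum_iy_j(i)w_j(i)$.

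Let $\kappa_1=3$ and $\kappa_j=1$ for $j\ge2$. Set $z_j(i)=0$ if $i$ is crowded for $j$, and otherwise set
\[
z_j(i)=\frac{\kappa_jy_j(i)}{(1+\varepsilon)M+3}.
\]
If some $z_j(i)$ is positive, then $\sum_l\kappa_ly_l(i)\le(1+\varepsilon)M+3$. Hence $\sum_jz_j(i)\le1$ for every $i$. Moreover,
\[
\sum_iz_j(i)w_j(i)\ge\kappa_j\theta_KV_j,\qquad\text{where }\ \theta_K=\frac{(1-\varepsilon)^2q}{(1+\varepsilon)M+3}=\frac{1-o(1)}m .
\]

\emph{The dendrogram.} Take $S_j$ and $E_j$ from Lemma~\ref{lem:round}. Let $\cR_j$ be the partition formed by the nonempty sets among the following:
\begin{itemize}
\item the singletons $\{i\}$ with $i\in E_1\cup\dots\cup E_j$;
\item the sets $(S_l\cap Q)\setminus(E_1\cup\dots\cup E_j)$ with $l\le j$ and $Q\in\cQ_l$;
\item the set of all remaining observations.
\end{itemize}
These partitions are nested because the $S_l$ are disjoint. In \eqref{eq:centres}, use the centre $\bar X_Q$ for the group obtained from $S_j\cap Q$, the centre $X_i$ for each singleton of the first kind, and the centre $0$ elsewhere. Since $w_j(i)=w(i,c_j(i))$ on $S_j$ and $w_j(i)\le\|X_i\|^2$ everywhere, we obtain
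\[
nb(\cR_j)\ge\sum_{i\in S_j\cup E_j}w_j(i)\ge\kappa_j\theta_KV_j .
\]
For $j\ge2$ and large $r$, we also have $|\cR_j|\le1+3j+\frac12\sum_{l=1}^jr^{l-1}\le r^{j-1}$.

The set $S_1\cup E_1$ is a union of at most three groups of $\cR_1$, so one of them contributes at least $\theta_KV_1$ to \eqref{eq:centres}. Let $\cR_0$ consist of that group and its complement. Complete the chain $\cR_0,\dots,\cR_m$ arbitrarily to a dendrogram of height $n$, and keep its first $K$ levels. If $2\le k\le r$, then $\cP_k$ refines $\cR_0$ and $nb_k^*\le V_1$. If $r^{j-1}<k\le r^j$ with $j\ge2$, then $\cP_k$ refines $\cR_j$ and $nb_k^*\le V_j$. In both cases $b(\cP_k)\ge\theta_Kb_k^*$.
\end{proof}

Theorems~\ref{thm:example} and~\ref{thm:guarantee} show that the price of hierarchy for explained variance is
\[
(1+o(1))\,\frac{\log K}{\log\log K}.
\]
Since the example has at most $2K$ observations, the price for complete dendrograms on at most $n$ observations is likewise $(1+o(1))\log n/\log\log n$.

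\section{Homogeneity test for a dendrogram}\label{sec:null}

We now turn to the null hypothesis, under which the correction in \eqref{eq:compare} is not negligible and $B_n$ must be studied directly. In this section all groups have at least two elements, including those in the definition of $B_k^*$. We make the following assumption.

\medskip
\noindent\textbf{(H)} The entries $X_{il}$ are i.i.d.\ with a fixed law, and $\phi(X_i,X_j)=L^{-1}\sum_{l=1}^L\phi^*(X_{il},X_{jl})$. The kernel $\phi^*$ is symmetric and square integrable, and the second order term $\psi_2^*$ of its Hoeffding decomposition has variance $\sigma^2>0$.
\medskip

Write $Z(\cP)=B_n(\cP)/\sqrt{\Var B_n(\cP)}$. The tests of Cybis et al.\ (2018) and Bello et al.\ (2021) calibrate the maximum of $Z$ as though different partitions gave independent normal variables. For $k$ groups and large $n$, this rule gives the critical value $(1+o(1))\sqrt{2n\log k}$. We study
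\[
T_K=\max_{\cP_1,\dots,\cP_K}\ \min_{2\le k\le K}\frac{Z(\cP_k)}{\sqrt{2n\log k}},\qquad
e_K=\max_{\cP_1,\dots,\cP_K}\ \min_{2\le k\le K}\frac{B_n(\cP_k)}{B_k^*},
\]
where the maxima are over dendrograms. We set $e_K=0$ if $B_k^*\le0$ for some $2\le k\le K$.

\subsection{The HDLSS limit}

The constant and first order Hoeffding terms cancel in \eqref{eq:Bn}. For $i<j$, put $\xi_{ij}=-(\sigma\sqrt L)^{-1}\sum_l\psi_2^*(X_{il},X_{jl})$. Then
\[
\widetilde B(\cP):=\frac{n\sqrt L}{\sigma\sqrt2}B_n(\cP)=\sum_{G\in\cP}H_0(G)-H_0([n]),\qquad H_0(G)=\frac{\sqrt2}{|G|-1}\sum_{i<j\in G}\xi_{ij}.
\]
The $\xi_{ij}$ are uncorrelated and have unit variance. For $|\cP|=k$ this gives
\begin{equation}\label{eq:var}
\Var\widetilde B(\cP)=k-1+\sum_{G\in\cP}\frac1{|G|-1}-\frac1{n-1}\ \ge\ k-1 .
\end{equation}

For fixed $n$, the multivariate central limit theorem shows that the $\xi_{ij}$ converge to independent standard normals as $L\to\infty$. Now $T_K$ is a continuous function of $(\xi_{ij})$ that does not depend on $L$. The same holds for $e_K$ on the open set where $B_2^*,\dots,B_K^*$ are positive. By the portmanteau theorem, it suffices to prove Theorem~\ref{thm:null} below for independent standard normal $\xi_{ij}$, which we assume from now on. ``With high probability'' refers to $n\to\infty$ with $K$ fixed.

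Introduce further independent standard normals $\xi_{ii}$, and define
\[
H(G)=\frac1{|G|}\Big(\sum_{i\in G}\xi_{ii}+\sqrt2\sum_{i<j\in G}\xi_{ij}\Big),\qquad\text{so that}\quad\Cov(H(G),H(G'))=\frac{|G\cap G'|^2}{|G||G'|}.
\]
This has the form required in Lemma~\ref{lem:merge}, and we define $H(\cP)$ as in that lemma. We have $\Var\{H(G)-H_0(G)\}=1/(|G|-1)$, and there are at most $\min\{n^g,(en/g)^g\}$ sets of size $g$. By a union bound, with high probability every $G$ with $|G|\ge2$ satisfies
\begin{equation}\label{eq:uniform}
|H(G)-H_0(G)|\le4\sqrt{\log n},\qquad|H(G)|\le3\sqrt{|G|\log(en/|G|)} .
\end{equation}
In particular, $\widetilde B(\cP)=H(\cP)+o(\sqrt n)$ uniformly over partitions into at most $K$ groups.

\subsection{Splitting one group into many}

Let $F(A,R)$ be the maximum of $\sum_GH(G)$ over partitions of $A$ into $R$ groups of equal size. For large $R$ its typical value is close to $\sqrt{2|A|R\log R}$. This is implicit in the submatrix localization threshold of Banks et al.\ (2018). We need a lower tail bound strong enough to cover sets $A$ chosen from the data. The proof combines a second moment estimate with concentration, in the manner of Frieze (1990). It then applies Ehrhard's inequality, as Paouris and Valettas (2018) do for lower deviations.

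We use two standard facts about a function $f$ of a standard Gaussian vector. If $f$ is $1$-Lipschitz, it exceeds its median by at least $x>0$ with probability at most $e^{-x^2/2}$. If $f$ is convex, then $x\mapsto\Phi^{-1}(\Prob(f\le x))$ is concave (Ehrhard, 1983). Here $\Phi$ is the standard normal distribution function, and we write $\bar\Phi=1-\Phi$.

\begin{lemma}\label{lem:split}
For each $\delta\in(0,1)$ there is an integer $R_0\ge3$ such that, for every $R\ge R_0$ and every fixed set $A$ whose size $a$ is a sufficiently large multiple of $R$,
\[
\Prob\Big(F(A,R)\le(1-\delta)\sqrt{2aR\log R}\Big)\le\exp\Big\{-\frac{\delta^2}{16}\,a(\log R)^{5/4}\Big\}.
\]
\end{lemma}

\begin{proof}
Put $f=F(A,R)/\sqrt R$, $u=\sqrt{2a\log R}$ and $t=u/\sqrt R$. The function $f$ is a maximum of at most $R^a$ linear forms of unit norm, so it is convex and $1$-Lipschitz. Let $Y$ count the ordered equal partitions of $A$ in which every group has $H(G)\ge t$. Each partition is counted with probability $\bar\Phi(t)^R=e^{-Rt^2/2+o(a)}$, and $Y>0$ implies $f\ge u$.

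Two such partitions have a doubly stochastic overlap matrix $\pi$, with entries $|G\cap G'|R/a$. Let $\pi_1,\dots,\pi_{2R}$ be its rows and columns, and let $\rho_g=\|\pi_g\|^2$. The covariance matrix $\Sigma$ of the $2R$ variables $H(G)$ has nonnegative entries and row sums $1+\rho_g$. With $\lambda_g=1/(1+\rho_g)$,
\[
\lambda^\top\Sigma\lambda\le\sum_g\lambda_g^2(1+\rho_g)=\sum_g\lambda_g .
\]
So both partitions are counted with probability at most $\exp(-\frac{t^2}2\sum_g\lambda_g)$.

By Stirling's formula, the proportion of pairs with overlap $\pi$ is
\[
\exp\Big\{-\frac a{2R}\sum_{g=1}^{2R}(\log R-\Ent\pi_g)+o(a)\Big\},
\]
where $\Ent$ is Shannon entropy. The number of overlap matrices is polynomial in $a$, and $1-\lambda_g\le\sqrt{\rho_g}/2$. Therefore
\[
\frac1a\log\frac{\E Y^2}{(\E Y)^2}\le\max_\nu\big\{\|\nu\|\log R-\log R+\Ent\nu\big\}+o(1),
\]
where $\nu$ ranges over probability vectors of length $R$.

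Let $s$ be the total mass of the entries of $\nu$ that exceed $1/\log R$. There are at most $\log R$ of them, so
\[
\|\nu\|\le s+(\log R)^{-1/2},\qquad\Ent\nu\le\log2+\log\log R+(1-s)\log R .
\]
The maximum is thus at most $2\sqrt{\log R}$ for large $R$. By the Cauchy--Schwarz inequality, $\Prob(f\ge u)\ge\exp(-3a\sqrt{\log R})$ for large $a$. Concentration then shows that the median of $f$ exceeds $(1-\eta)u$, where $\eta=2(\log R)^{-1/4}$.

Let $\Psi(x)=\Phi^{-1}(\Prob(f\le x))$. We have shown that $\Psi((1-\eta)u)\le0$. Since $e^{x^2/2}\bar\Phi(x)$ is decreasing, a union bound gives
\[
\Prob(f>(1+\eta)u)\le e^{u^2/2}\,\bar\Phi((1+\eta)u)\le\bar\Phi(u\sqrt{2\eta}).
\]
Thus $\Psi((1+\eta)u)\ge u\sqrt{2\eta}$. By concavity, $\Psi$ has slope at least $1/\sqrt{2\eta}$ to the left of $(1-\eta)u$. Once $\eta\le\delta/2$, it follows that $\Psi((1-\delta)u)\le-\delta u/\sqrt{8\eta}$. The probability in the lemma is therefore at most $\exp\{-\delta^2u^2/(16\eta)\}$, which is the stated bound.
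\end{proof}

\subsection{Critical values for nested partitions}

\begin{theorem}\label{thm:null}
Assume (H). For every $\varepsilon\in(0,1)$ and every sufficiently large fixed $K$,
\[
\lim_{n\to\infty}\ \liminf_{L\to\infty}\ \Prob\left(\Big|T_K\sqrt{\tfrac{\log K}8}-1\Big|<\varepsilon\ \text{ and }\ \Big|e_K\sqrt{\tfrac{\log K}8}-1\Big|<\varepsilon\right)=1 .
\]
\end{theorem}

\begin{proof}
Fix a small $\delta>0$, take $R_0$ from Lemma~\ref{lem:split}, and write $\Lambda=\log K$. Below, $o(1)$ denotes a deterministic quantity that tends to zero as $K\to\infty$, uniformly in the level $k$. The symbol $O_P(1)$ refers to $n\to\infty$ with $K$ fixed.

\emph{Step 1: separate levels.} Let $\widetilde B_k^*$ be the maximum of $\widetilde B$ over partitions into $k$ groups. There is $k_0=k_0(\delta)\ge3$ such that, with high probability,
\begin{equation}\label{eq:flat}
\begin{aligned}
\widetilde B_k^*&\le(1+\delta)\sqrt{2nk\log k}&&(2\le k\le K),\\
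\widetilde B_k^*&\ge(1-2\delta)\sqrt{2nk\log k}&&(k_0\le k\le K).
\end{aligned}
\end{equation}
The first inequality is a union bound over at most $k^n$ variables $H(\cP)$, each of variance $k-1$. For the second, set aside a fixed group of between $2$ and $k$ observations so that $k-1$ divides the number remaining. Apply Lemma~\ref{lem:split} to the rest with $R=k-1$.

\emph{Step 2: a bound for all dendrograms.} If $\cP'$ refines $\cP$, then $\Cov(H(\cP),H(\cP'))=|\cP|-1$. Along a fixed dendrogram, the increments $d_k=H(\cP_k)-H(\cP_{k-1})$ are therefore independent standard normals. There are at most $K!\,K^n$ dendrograms of height $K$. By the chi-square tail bound, with high probability all of them satisfy
\begin{equation}\label{eq:energy}
\sum_{k=2}^Kd_k^2\le2(1+\delta)^2n\Lambda .
\end{equation}

Suppose that one of them has $H(\cP_k)\ge\theta\sqrt{2nk\log k}$ for $k_0\le k\le K$, where $\theta>0$. Put $v_k=\sqrt{(\log k)/k}$ for $k\ge k_0$, and $v_k=v_{k_0}$ for $k<k_0$. This sequence is nonincreasing, and $(v_k-v_{k+1})\sqrt{k\log k}\sim(\log k)/(2k)$. Summation by parts gives
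\[
\sum_{k=2}^Kv_kd_k=v_KH(\cP_K)+\sum_{k=k_0}^{K-1}(v_k-v_{k+1})H(\cP_k)\ge(1-o(1))\,\theta\sqrt{2n}\,\frac{\Lambda^2}4 .
\]
Also $\sum_{k=2}^Kv_k^2=(1+o(1))\Lambda^2/2$. The Cauchy--Schwarz inequality and \eqref{eq:energy} now give $\theta\le(1+\delta+o(1))\sqrt{8/\Lambda}$.

Enlarge $k_0$ if necessary, and let $\theta'>0$ be fixed. If $T_K\ge\theta'$ or $e_K\ge\theta'$, then \eqref{eq:var} or \eqref{eq:flat}, respectively, supplies such a dendrogram with $\theta=(1-3\delta)\theta'$. This proves both upper bounds.

\emph{Step 3: a schedule.} To come close to \eqref{eq:energy}, we divide the sample into blocks and refine them in rotation, several times each. Fix $c\in(1/2,1)$. The numbers of groups will be governed by the function $y$ defined by
\begin{equation}\label{eq:delay}
\begin{gathered}
y(u)=0\quad(u\le0),\qquad y(u)=\frac u{2c}\quad(0\le u\le1),\\
2c\,y(u)y'(u)=y(u)-y(u-1)\quad(u>0).
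\end{gathered}
\end{equation}
The last equation holds on $(0,1]$ and extends $y$ one unit interval at a time. The derivative stays positive, since at a first zero we would have $y(u)=y(u-1)$ although $y$ increases on $[u-1,u]$. It is also at most $1/(2c)<1$.

Integrating \eqref{eq:delay} gives $c\,y(u)^2=\int_{u-1}^uy$. If $y$ is bounded, its limit must therefore be $1/c>1$. So there is an integer $J$ with $y(J)>1$. On $[0,J]$ the derivative $y'$, taken from the right at $0$, is uniformly continuous and bounded below by some $\kappa>0$.

Let $N=\lceil\Lambda\log\Lambda\rceil$. Put $m_t=1$ for $t\le0$, and for $1\le t\le JN$ put
\[
x_t=e^{\Lambda y(t/N)},\qquad R_t=\lfloor x_t/m_{t-N}\rfloor,\qquad m_t=R_tm_{t-N}.
\]
Also let $x_0=1$. For $t\ge1$, these definitions and \eqref{eq:delay} give
\begin{equation}\label{eq:Rt}
\frac{R_t}{R_t+1}\,x_t\le m_t\le x_t,\qquad R_t\ge\big\lfloor\exp\{2c\Lambda\,y(t/N)\,y'(t/N)\}\big\rfloor .
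\end{equation}

\emph{Step 4: the construction.} Fix disjoint deterministic blocks $A_0,A_1,\dots,A_N$. The size of $A_0$ is a multiple of $R_0$, asymptotic to $\Lambda^{-1/4}n$. The other blocks have a common size $s$, divisible by every $m_t$ and asymptotic to $(1-2\Lambda^{-1/4})n/N$.

Begin with the best partition of $A_0$ into $R_0$ equal groups, together with the \emph{reserve} group $[n]\setminus A_0$. By Lemma~\ref{lem:split}, with high probability this partition has $H\ge\sqrt{|A_0|}$. Lemma~\ref{lem:merge} provides the first $R_0+1$ levels of the dendrogram, with $H(\cP_k)\ge\sqrt{|A_0|}/R_0$ for $k\ge2$.

At stage $t=1,\dots,JN$, visit the block among $A_1,\dots,A_N$ whose index is congruent to $t$ modulo $N$. If $t\le N$, first split this block from the reserve. Only deterministic sets are involved, so $H$ changes by $O_P(1)$. The block now consists of $m_{t-N}$ equal groups, and we divide each of them into $R_t$ equal groups.

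For large $K$, the case $R_t<R_0$ occurs only when $t\le N$. In that case we use deterministic splits, which again change $H$ by $O_P(1)$. When $R_t\ge R_0$, we divide each group $A$ so as to attain $F(A,R_t)$. We claim that, with high probability, each such division increases $H$ by at least
\begin{equation}\label{eq:one}
(1-2\delta)\sqrt{2aR_t\log R_t},\qquad a=|A|=s/m_{t-N}.
\end{equation}
For $t\le N$ the set $A$ is deterministic, and the claim follows from Lemma~\ref{lem:split}. For $t>N$ there is a constant $C$, depending only on $c$, such that $\log R_t\ge\Lambda/C$ and $\log(en/a)\le C\Lambda$. There are at most $e^{Ca\Lambda}$ sets of size $a$. For each of them the bound of Lemma~\ref{lem:split} fails with probability at most $\exp\{-\delta^2a(\Lambda/C)^{5/4}/16\}$. So for large $K$, with high probability it holds for all of them. By \eqref{eq:uniform}, we also have $|H(A)|\le3\sqrt{Ca\Lambda}\le\delta\sqrt{2aR_t\log R_t}$. This proves \eqref{eq:one}.

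Summing over the groups of the block, a stage with $R_t\ge R_0$ gains at least
\begin{equation}\label{eq:stage}
(1-2\delta)\sqrt{2s\,m_t\log R_t}.
\end{equation}
By Lemma~\ref{lem:merge}, each optimal division can be made one split at a time without $H$ falling below its value at the start of that division. Since $m_{JN}\ge K^{y(J)}/2>K$, we obtain a dendrogram of height at least $K$. All its groups have size of order $n$.

\emph{Step 5: its value at level $k$.} For $2\le k<\sqrt\Lambda$ and large $K$, with high probability
\[
H(\cP_k)\ge\frac{\Lambda^{-1/8}\sqrt n}{2R_0}\ge\sqrt{8/\Lambda}\,\sqrt{2nk\log k}.
\]
Now let $\sqrt\Lambda\le k\le K$, and let $t\ge0$ be the number of stages completed at level $k$. Put
\[
u=t/N,\qquad\lambda=\Lambda y'(u)/N\asymp1/\log\Lambda,\qquad I=\lceil(\log\Lambda)^{3/2}\rceil .
\]
Then $\lambda\to0$, $\lambda I\to\infty$ and $I/N\to0$. For $0\le i\le t$ we have $x_{t-i}\le x_te^{-\kappa\lambda i}$. If also $i\le I$, uniform continuity of $y'$ gives $x_{t-i}=x_te^{-(1+o(1))\lambda i}$. Since $k\le R_0+1+\sum_{\tau=1}^{t+1}x_\tau$ and $k\ge\sqrt\Lambda$, summing the geometric series yields
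\begin{equation}\label{eq:count}
k\le(1+o(1))\,x_t/\lambda .
\end{equation}
It follows that $\Lambda y(u)=\log x_t\ge(1-o(1))\log k\ge\frac13\log\Lambda$. As $y(u)\le u$, we get $t\ge\frac13(\log\Lambda)^2>I$.

For $t-I\le\tau\le t$, the quantities $\Lambda y(\tau/N)$ and $\Lambda y(u)$ differ by $O(\sqrt{\log\Lambda})$. Hence \eqref{eq:Rt} gives $R_\tau\ge R_0$ and
\[
\log R_\tau\ge(1-o(1))\,2c\,y'(u)\log k,\qquad m_\tau\ge(1-o(1))x_\tau .
\]
By \eqref{eq:count},
\[
\sum_{\tau=t-I}^t\sqrt{x_\tau}=(2+o(1))\frac{\sqrt{x_t}}\lambda\ge(2-o(1))\sqrt{k/\lambda}.
\]
Add \eqref{eq:stage} over these stages. All other contributions, including that of an unfinished stage, are nonnegative up to $O_P(1)$. Thus, with high probability,
\begin{align*}
H(\cP_k)&\ge(1-3\delta-o(1))\sqrt{\frac{2n}N\cdot2c\,y'(u)\log k}\ \cdot2\sqrt{\frac k\lambda}\\
&=(1-3\delta-o(1))\sqrt{\frac{8c}\Lambda}\,\sqrt{2nk\log k}.
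\end{align*}
For this dendrogram the variance in \eqref{eq:var} tends to $k-1$, which gives the lower bound on $T_K$. The dendrogram also shows that $B_2^*,\dots,B_K^*$ are positive, and \eqref{eq:flat} then gives the lower bound on $e_K$. Taking $\delta$ small and $c$ close to $1$ completes the proof.
\end{proof}

Theorem~\ref{thm:null} calibrates the test that rejects homogeneity when some dendrogram satisfies
\[
Z(\cP_k)>\gamma\sqrt{\frac8{\log K}}\,\sqrt{2n\log k}\qquad\text{for all }2\le k\le K .
\]
Fix $\gamma\ne1$ and let $K$ be sufficiently large. In the limit of the theorem, the Type I error tends to $0$ if $\gamma>1$ and to $1$ if $\gamma<1$.

\section{Discussion}\label{sec:disc}

We have determined how far the advantage of non-nested clustering, observed by Bello et al.\ (2021) for three groups, can grow when it is measured by the between-group score. Against the best dendrogram, the advantage in explained variance is at most $\sqrt2$ for $K=3$, and it is asymptotically $\log K/\log\log K$ in the worst case. Under (H), the advantage in $B_n$ is asymptotically $\sqrt{(\log K)/8}$. These comparisons concern all levels at once. If the number of groups is known in advance, a dendrogram can of course pass through the best partition of that size.

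The two laws have different causes. In the worst case, the levels compete for observations, as expressed by \eqref{eq:budget}. Under homogeneity they share a limited amount of overfitting, as expressed by \eqref{eq:energy}: on the exponential scale, there are no more dendrograms of height $K$ than partitions into $K$ groups.

The results are asymptotic, and both prices grow slowly. For instance, $\sqrt{8/\log K}$ falls below one only when $K>e^8$, so Theorem~\ref{thm:null} is not a numerical correction for small $K$. That theorem also uses the exact variance of $B_n$, excludes groups of size one, and takes $L\to\infty$ before $n\to\infty$. We have not treated resampled variances or joint limits in $n$ and $L$. Finally, our dendrograms are built from optimal partitions, so we make no claim about their computational cost.

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}
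\item Arutyunova, A. and R\"oglin, H. (2022). The price of hierarchical clustering. arXiv:2205.01417.
\item Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Transactions on Information Theory} 64. arXiv:1607.05222.
\item Bello, D. Z., Valk, M. and Cybis, G. B. (2021). Clustering inference in multiple groups. arXiv:2106.09115.
\item Bez\'akov\'a, I. and Dani, V. (2005). Allocating indivisible goods. \emph{ACM SIGecom Exchanges} 5.
\item Cybis, G. B., Valk, M. and Lopes, S. R. C. (2018). Clustering and classification problems in genetics through U-statistics. \emph{Journal of Statistical Computation and Simulation} 88.
\item Dasgupta, S. and Long, P. M. (2005). Performance guarantees for hierarchical clustering. \emph{Journal of Computer and System Sciences} 70.
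\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica} 53.
\item Frieze, A. M. (1990). On the independence number of random graphs. \emph{Discrete Mathematics} 81.
\item Kobayashi, Y. and Takazawa, K. (2017). Randomized strategies for cardinality robustness in the knapsack problem. \emph{Theoretical Computer Science} 699.
\item Lenstra, J. K., Shmoys, D. B. and Tardos, \'E. (1990). Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming} 46.
\item Lin, G., Nagarajan, C., Rajaraman, R. and Williamson, D. P. (2010). A general approach for incremental approximation and hierarchical clustering. \emph{SIAM Journal on Computing} 39.
\item Nikoleit, H., Anand, A., Naredla, A. M. and R\"oglin, H. (2026). The art of being difficult: combining human and AI strengths to find adversarial instances for heuristics. arXiv:2601.16849.
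\item Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. \emph{Annals of Probability} 46.
\item Pinheiro, A., Sen, P. K. and Pinheiro, H. P. (2009). Decomposability of high-dimensional diversity measures: quasi-U-statistics, martingales and nonstandard asymptotics. \emph{Journal of Multivariate Analysis} 100.
\item Plaxton, C. G. (2006). Approximation algorithms for hierarchical location problems. \emph{Journal of Computer and System Sciences} 72.
\item Valk, M. and Cybis, G. B. (2020). U-statistical inference for hierarchical clustering. \emph{Journal of Computational and Graphical Statistics}. arXiv:1805.12179.
\end{list}

\end{document}
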